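\documentclass[10pt]{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\title{SHARP BOUNDS ON THE UNIDENTIFIED STANDARD ERROR OF THE THRESHOLD COVARIATION ESTIMATOR UNDER ADAPTED VOLATILITY AND MODERATELY ACTIVE L\'EVY JUMPS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two prices, driven by diffusions and by jumps of Blumenthal--Getoor index below one, are observed at $n$ equally spaced times. The standard error that Gobbi and Mancini attach to the threshold estimator of the diffusion covariation rests on the variance $\int(1+\rho^2)(\sigma^{(1)}\sigma^{(2)})^2dt$. We show that the law of the observations does not determine the variance of this estimator.

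We fix a reference model whose volatility is bounded, non-degenerate and independent of the noise. We then consider all the sequences of models, with adapted c\`adl\`ag volatility, uniformly bounded moments and regular drift, which reproduce the law of its $n$ observations exactly. The limits of the normalized mean square error fill precisely the interval whose ends are obtained by replacing $1+\rho^2$ with $\frac23(1+2\rho^2)$ and with $2$. The missing information is the size of the L\'evy area, so the phenomenon is absent in dimension one.

For a deterministic reference volatility, the upper end is the exact local minimax risk over all estimators. For a constant one we find the worst tail probability of the error: at zero correlation, a one-sided test of nominal level $2.5\%$ can have asymptotic level $10.5\%$.
\end{abstract}

\section{Introduction}

Let two log-prices follow
$$
dX^{(q)}_t=a^{(q)}_tdt+\sigma^{(q)}_tdW^{(q)}_t+dJ^{(q)}_t,\qquad q=1,2,\quad t\in[0,1],
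$$
where $d\langle W^{(1)},W^{(2)}\rangle_t=\rho_tdt$, the coefficients are adapted and c\`adl\`ag, and $J^{(1)},J^{(2)}$ are possibly dependent jump processes. From observations with step $h=1/n$ one wants to recover the diffusion covariation
$$
IC=\int_0^1\rho_t\sigma^{(1)}_t\sigma^{(2)}_tdt .
$$
Gobbi and Mancini \cite{GM06,GM07} use the sum $\tilde v_{1,1}$ of the products of those increments which stay below a threshold. They studentize it by a threshold version $\tilde v_{2,2}-\tilde w$ of the variance estimator of Barndorff-Nielsen and Shephard \cite{BNS04}. For jumps of finite activity the normalized bias
$$
\mathcal{NB}(h)=\frac{\tilde v_{1,1}-IC}{\sqrt h\sqrt{\tilde v_{2,2}-\tilde w}}
$$
is asymptotically standard normal. The first main result of \cite{GM07}, Theorem 4.2 there, concerns the standard error. It extends to jumps of infinite activity the convergence of $\tilde v_{2,2}-\tilde w$ to $\int_0^1(1+\rho_t^2)(\sigma^{(1)}_t\sigma^{(2)}_t)^2dt$.

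Later work has concentrated on speeds. Mancini \cite{Man17} found the speed of $\tilde v_{1,1}$ under jumps of infinite variation. Minimax speeds for volatility and covariation are studied by Jacod and Reiss \cite{JR}, Papagiannouli \cite{Pap} and Liu \cite{Liu}. When the jump activity is below one the optimal speed is $\sqrt h$, and only the constant is left. The efficiency bounds for volatility functionals in \cite{CDG,RSW} give the constants of the Gaussian model, and for $IC$ the Gaussian constant is the integral above.

These limit theorems for $\mathcal{NB}(h)$ concern one fixed model. We ask whether they can be made uniform over adapted c\`adl\`ag volatilities, with a better standard error or a better estimator if necessary. They cannot, even over models whose observations have \emph{exactly the same law}, and we find the size of the loss.

We take a reference model whose volatility is bounded, non-degenerate and independent of the noise. A \emph{twin} is a sequence of models, satisfying the uniform bounds of Section 2, whose $n$-th element reproduces the law of the $n$ reference observations. The jumps have index below one. For a reference with unit volatilities and constant correlation $\varrho$, the results read as follows.
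\begin{enumerate}
\item Over all twins, the limits of $nE(\tilde v_{1,1}-IC)^2$ fill the interval $[\frac23(1+2\varrho^2),\,2]$, while $\tilde v_{2,2}-\tilde w$ always tends to $1+\varrho^2$. Each interior point is reached with bounded and uniformly elliptic coefficients (Theorem \ref{range}, which allows a stochastic reference volatility).
\item Over the twins of nearby references, the asymptotic minimax risk among all estimators is $2$, and $\tilde v_{1,1}$ attains it (Theorem \ref{minimax}, for any deterministic reference volatility).
\item The worst tail probability of the error has a closed form, and it exceeds that of a Gaussian law of variance $2$ (Theorem \ref{tail}, for a constant reference volatility). At $\varrho=0$ the half-length $1.96\sqrt h$ of the usual $95\%$ interval has to become at least $2.77\sqrt h$, and $2.92\sqrt h$ suffices.
\end{enumerate}
As usual in minimax theory, the unfavourable models depend on $n$. There is no conflict with limit theorems for a fixed model.

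The reason behind the results is an identity. For a real continuous martingale $Z$ starting at zero, $E(Z^2-\langle Z\rangle)^2=\frac23EZ^4$. This is why realized quarticity is such a robust measure of the error of realized variance (see \cite{BNS02,Fuk}). In the plane one has instead
$$
E\big(Z^{(1)}Z^{(2)}-\langle Z^{(1)},Z^{(2)}\rangle\big)^2=\tfrac23E\big(Z^{(1)}Z^{(2)}\big)^2+\tfrac13EA^2,
$$
where $A$ is the L\'evy area. It is classical that increments do not reveal the area of a Brownian path \cite{CC}. Here they do not even reveal its mean square, which can be anything from zero to four times the Brownian value.

Several ingredients come from elsewhere. A martingale turning on a growing circle was used by Oleszkiewicz \cite{Ole} to imitate Brownian marginals, and tangential motion is also the extremal behaviour in \cite{LR}. Models which restart at each sampling time and share the law of the observations are used by Liu \cite{Liu}, who hides variance in jumps of infinite variation. The tail formula and the switching rule in Theorem \ref{tail} are those of Peng's $G$-normal law, as given in \cite{PZ}. To our knowledge, the identified range, the minimax constant and the occurrence of the $G$-normal tail in this problem are new.

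Section 2 sets out the framework. In Section 3 we remove the jumps, prove the identity and build the extremal martingales. Section 4 contains the three theorems, and the Appendix states two results that we quote.

\section{The framework}

A \emph{model} is a bidimensional process, on some filtered probability space, of the form
$$
X_t=\int_0^ta_sds+M_t+J_t,\qquad M_t=\int_0^t\sigma_sdW_s,\qquad t\in[0,1].
$$
From now on $W$ is a standard bidimensional Wiener process and $\sigma$ is a $2\times2$ matrix. We put $c=\sigma\sigma^\top$, so that $IC=\int_0^1c^{12}_tdt$. The assumptions involve finite constants $K_p$, $p\ge1$, and a number $\alpha\in\,]0,1[$.

\begin{itemize}
\item[\textbf{A1}.] The processes $a$ and $\sigma$ are adapted and c\`adl\`ag.
\item[\textbf{A2}.] For all $s,t,p$ we have $E|a_t|^p+E|c_t|^p\le K_p$ and $E|a_t-a_s|^4\le K_1|t-s|$.
\item[\textbf{A3}.] $J=J_1+\tilde J_2$. The process $J_1$ is the sum of $N$ jumps, with $EN^p\le K_p$ for all $p$. The process $\tilde J_2$ is a compensated pure jump L\'evy process whose L\'evy measure $\nu$ is carried by $[-1,1]^2$ and satisfies $\int|z|^\alpha\nu(dz)\le K_1$.
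\item[\textbf{A4}.] The threshold is $r_h=h^\beta$, with $\frac1{2-\alpha}<\beta<1$.
\end{itemize}

Assumption A3 covers the stable-like jumps of \cite{GM07} with both indices below one and any L\'evy copula. All the models that we construct have $a=0$. We call a family of models \emph{regular} if the eigenvalues of $c$ stay between two fixed positive constants.

\medskip\noindent\textbf{Notation.} $C$ is a constant which may change from line to line, and $\Phi$ is the standard normal distribution function. With $t_j=jh$ and $\Delta_jX=X_{t_j}-X_{t_{j-1}}$, we set
$$
y^{(q)}_j=\sqrt n\,\Delta_jX^{(q)}1_{\{(\Delta_jX^{(q)})^2\le r_h\}},\qquad m_j=\sqrt n\,\Delta_jM,\qquad
\xi_j=m^{(1)}_jm^{(2)}_j-n\int_{t_{j-1}}^{t_j}c^{12}_tdt,
$$
and $y_{n+1}=m_{n+1}=0$. The statistics of \cite{GM07} are
$$
\tilde v_{1,1}=\frac1n\sum_jy^{(1)}_jy^{(2)}_j,\qquad
\tilde v_{2,2}=\frac1n\sum_j\big(y^{(1)}_jy^{(2)}_j\big)^2,\qquad
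\tilde w=\frac1n\sum_jy^{(1)}_jy^{(2)}_jy^{(1)}_{j+1}y^{(2)}_{j+1},
$$
and the normalized error is $\En=\sqrt n(\tilde v_{1,1}-IC)$. By A2 and the Burkholder--Davis--Gundy inequality, each moment of $m_j$ and of $\xi_j$ is bounded uniformly in $j$ and $n$. The $\xi_j$ are martingale differences.

A \emph{reference volatility} is a c\`adl\`ag process $\Sigma$ with values in a set $\mathcal K=\{S:K^{-1}I\le S\le KI\}$ of symmetric matrices. The corresponding \emph{reference model} is
$$
X^\Sigma_t=\int_0^t\Sigma_s^{1/2}dW_s+J_t,
$$
where $\Sigma$, $W$ and $J$ are independent. The law of $J$ in the reference models is fixed throughout and satisfies A3. For a positive definite matrix $S$ we write
$$
g(S)=\sqrt{S^{11}S^{22}},\qquad \varrho(S)=\frac{S^{12}}{g(S)},\qquad
H(S)=\begin{pmatrix}S^{11}S^{12}&S^{11}S^{22}\\ S^{11}S^{22}&S^{22}S^{12}\end{pmatrix},
$$
and $g_t,\varrho_t,H_t$ are their values at $\Sigma_t$. For small $|\theta|$, the process $\Sigma+\theta H$ is again a reference volatility.

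\begin{Definition}
Let $(X^n)$ be a sequence of models satisfying A1--A3 with constants independent of $n$. It is a \emph{twin} of $\Sigma$ if, for each $n$, the vector $(X^n_{t_j})_{j\le n}$ has the same law as $(X^\Sigma_{t_j})_{j\le n}$. It is a \emph{near twin} if this holds with $\Sigma+\theta_nH$ in place of $\Sigma$, for some numbers $\theta_n\to0$.
\end{Definition}

Every twin is a near twin. Finally, for $\lambda\in[0,4]$ we set
\begin{equation}\label{V}
V(\lambda)=\int_0^1g_t^2\Big[\frac23(1+2\varrho_t^2)+\frac\lambda3(1-\varrho_t^2)\Big]dt .
\end{equation}
Thus $V(1)=\int_0^1(1+\varrho_t^2)g_t^2dt$ is the variance used in \cite{GM07}, and $V(4)=2\int_0^1g_t^2dt$.

\section{Preliminary results}

The first lemma is a uniform version of the usual threshold estimates.

\begin{Lemma}\label{jumps}
Under A1--A4, uniformly over the models with given constants,
\begin{equation}\label{mart}
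\En-n^{-1/2}\sum_j\xi_j\longrightarrow0\quad\text{in }L^2,
\end{equation}
and, for every homogeneous polynomial $F$ of degree $2$ or $4$ on $\R^2\times\R^2$,
\begin{equation}\label{poly}
\frac1n\sum_j\big|F(y_j,y_{j+1})-F(m_j,m_{j+1})\big|\longrightarrow0\quad\text{in }L^2 .
\end{equation}
\end{Lemma}

\begin{proof}
As $\alpha<1$, we may move the compensator of $\tilde J_2$ into the drift, so that $J$ is the sum of its jumps. Put $D=X-J$, $\ep=\sqrt{r_h}$, $Y_j=y_j/\sqrt n$ and $\Omega_h=\{\max_j|\Delta_jD|\le\ep/2\}$. Since $\beta<1$, Markov's inequality shows that $P(\Omega_h^c)$ tends to zero faster than any power of $h$.

On $\Omega_h$ we have $|Y_j-\Delta_jD|\le C(|\Delta_jJ|\wedge\ep)$. Indeed, if coordinate $q$ is kept, the difference in that coordinate is $|\Delta_jJ^{(q)}|\le3\ep/2$. If it is discarded, the difference is $|\Delta_jD^{(q)}|\le\ep/2<|\Delta_jJ^{(q)}|$. Hence, for $F$ of degree $d$, on $\Omega_h$
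$$
\sum_j|F(Y_j,Y_{j+1})-F(\Delta_jD,\Delta_{j+1}D)|\le C\ep^{d-1}\sum_{s\le1}\big(|\Delta J_s|\wedge\ep\big)
\le C\ep^{d-\alpha}\Big(N+\sum_{s\le1}|\Delta\tilde J_{2,s}|^\alpha\Big).
$$
The last bracket has bounded moments, and $\Omega_h^c$ is negligible by H\"older's inequality. So the $L^2$ norm of the left side is $O(\ep^{d-\alpha})$. By A4 this is $o(\sqrt h)$ for $d=2$ and $o(h)$ for $d=4$.

Next, $\sqrt n\Delta_jD-m_j$ is $O(\sqrt h)$ in every $L^p$, which gives (\ref{poly}). For (\ref{mart}) it remains to show that the terms of $\sum_j\Delta_jD^{(1)}\Delta_jD^{(2)}$ containing the drift are $o(\sqrt h)$ in $L^2$. The sum of the products of two drifts is $O(h)$. A mixed sum has the form
$$
h\sum_ja^{(2)}_{t_{j-1}}\Delta_jM^{(1)}+\sum_j\Delta_jM^{(1)}\int_{t_{j-1}}^{t_j}\big(a^{(2)}_s-a^{(2)}_{t_{j-1}}\big)ds .
$$
Its first part is $O(h)$ by orthogonality, and its second part is $O(h^{3/4})$ by A2.
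\end{proof}

Let $\bar\Sigma_j$ and $\bar H_j$ be the averages of $\Sigma$ and $H$ over $[t_{j-1},t_j]$. In the reference model $X^{\Sigma+\theta_nH}$, given $\Sigma$, the $m_j$ are independent with laws $\mathcal N(0,\bar\Sigma_j+\theta_n\bar H_j)$. If $\theta_n\to0$, then (\ref{poly}) and the law of large numbers give, in these models and for every interval $\mathcal I\subset[0,1]$,
\begin{equation}\label{lln}
\frac1n\sum_{t_j\in\mathcal I}F(y_j,y_{j+1})\longrightarrow\int_{\mathcal I}\bar F(\Sigma_t)dt\quad\text{in }L^2,
\end{equation}
where $\bar F(S)$ is the mean of $F$ under $\mathcal N(0,S)^{\otimes2}$. In particular
\begin{equation}\label{stats}
\tfrac23\tilde v_{2,2}\to V(0),\qquad \tilde v_{2,2}-\tilde w\to V(1),\qquad 2\tilde v_{2,2}-4\tilde w\to V(4).
\end{equation}

\begin{Remark}
Theorem 4.2 of \cite{GM07} is stated for all $\beta\in\,]0,1[$, but some lower bound on $\beta$ is needed. Add to two independent Wiener processes the same compensated jump process, with L\'evy density $x^{-1-\alpha_0}$ on $]0,1]$. Then $E|\tilde w|=O(1)$, by independence of the increments. With probability at least of order $h\ep^{-\alpha_0}$, an interval contains exactly one jump with size in $[\ep/2,3\ep/4]$ and the rest of the increment is smaller than $\ep/4$. Hence $\tilde v_{2,2}\ge C^{-1}h^{-1}\ep^{4-\alpha_0}$ with probability tending to one. This diverges for $\beta<2/(4-\alpha_0)$. We use (\ref{stats}) and do not rely on that theorem.
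\end{Remark}

We now turn to the identity. For $m\in\R^2$ and positive definite $S$ define
$$
F_-(m)=\tfrac23\big(m^{(1)}m^{(2)}\big)^2,\qquad F_+(m;S)=F_-(m)+\tfrac16\det S\,\big(m^\top S^{-1}m\big)^2 .
$$
If $m\sim\mathcal N(0,S)$, then $E(m^\top S^{-1}m)^2=8$, and so
\begin{equation}\label{gauss}
EF_-(m)=\tfrac23g(S)^2\big(1+2\varrho(S)^2\big),\qquad EF_+(m;S)=2g(S)^2 .
\end{equation}

\begin{Lemma}[the L\'evy area]\label{area}
Let $Z$ be a continuous planar martingale on $[0,1]$, with $Z_0=0$ and all moments finite. Let $E_0$ denote expectation given $\mathcal F_0$, and put
$$
\xi=Z^{(1)}_1Z^{(2)}_1-\langle Z^{(1)},Z^{(2)}\rangle_1,\qquad A=\int_0^1\big(Z^{(1)}dZ^{(2)}-Z^{(2)}dZ^{(1)}\big).
$$
Then
\begin{equation}\label{ident}
E_0\xi^2=E_0F_-(Z_1)+\tfrac13E_0A^2,\qquad E_0|Z_1|^4=6E_0\Big(\int_0^1Z\cdot dZ\Big)^2+2E_0A^2 .
\end{equation}
For every $\mathcal F_0$-measurable $S$ with values in $\mathcal K$,
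\begin{equation}\label{sand}
E_0F_-(Z_1)\le E_0\xi^2\le E_0F_+(Z_1;S).
\end{equation}
\end{Lemma}

\begin{proof}
Set
$$
P_1=E_0\int_0^1\Big[(Z^{(1)})^2d\langle Z^{(2)}\rangle+(Z^{(2)})^2d\langle Z^{(1)}\rangle\Big],\qquad
P_2=E_0\int_0^1Z^{(1)}Z^{(2)}d\langle Z^{(1)},Z^{(2)}\rangle .
$$
Since $\xi=\int_0^1(Z^{(1)}dZ^{(2)}+Z^{(2)}dZ^{(1)})$, It\^o's isometry gives $E_0\xi^2=P_1+2P_2$ and $E_0A^2=P_1-2P_2$. It\^o's formula gives $E_0(Z^{(1)}_1Z^{(2)}_1)^2=P_1+4P_2$. The first identity follows.

The second is It\^o's formula for $|z|^4$. Half the Hessian of this function is $6zz^\top+2z^\perp(z^\perp)^\top$, where $z^\perp$ is $z$ turned by a right angle.

Finally, the area of $S^{-1/2}Z$ is $A/\sqrt{\det S}$. The second identity for this martingale gives $E_0A^2\le\frac12\det S\,E_0(Z_1^\top S^{-1}Z_1)^2$, and (\ref{sand}) follows.
\end{proof}

A \emph{block} is a planar martingale $Z_t=\int_0^t\varsigma_sdW_s$, $t\in[0,1]$, such that $\varsigma$ is adapted and c\`adl\`ag, $\sup_tE|\varsigma_t|^p<\infty$ for all $p$, and $Z_1\sim\mathcal N(0,I)$. It is \emph{regular} if the eigenvalues of $\varsigma\varsigma^\top$ lie between two positive constants. Its \emph{index} is $\lambda=EA^2$. By (\ref{ident}) we have $0\le\lambda\le4$, and Brownian motion has index $1$. We identify $\R^2$ with $\mathbb C$.

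\begin{Proposition}[the extremal blocks]\label{extreme}
Let $G\sim\mathcal N(0,I)$, let $B$ be an independent real Wiener process, and let $\tau$ be the exit time of $B$ from $]-1,1[$.
\begin{itemize}
\item[(a)] The \emph{radial} process $Z_t=G\,B_{\tau\wedge\frac t{1-t}}$ is a block of index $0$.
\item[(b)] The \emph{circular} process $Z_t=t\,G\exp(iB_{-2\log t})$, $Z_0=0$, is a block of index $4$. It satisfies $Z_1=G$ and
\begin{equation}\label{brackets}
\langle Z^{(1)}\rangle_1+\langle Z^{(2)}\rangle_1=|G|^2,\qquad \langle Z^{(1)}\rangle_1-\langle Z^{(2)}\rangle_1=-\re(G^2\zeta).
\end{equation}
Here $\zeta=\int_0^\infty e^{-r+2iB_r}dr$ is independent of $G$, with $|\zeta|\le1$, $E\zeta=\frac13$ and $E|\zeta-\frac13|^2=\frac29$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Let $G$ be known at time $0$. The diffusion coefficient is $G(1-t)^{-1}1_{\{t/(1-t)<\tau\}}$, which is c\`adl\`ag and bounded by $|G|(1+\tau)$. We have $Z_1=\pm G$ with an independent sign. The path stays on a line through the origin, so $A=0$.

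(b) For $s\le0$ put $b_s=B_{-s}$ and $\omega_s=e^{ib_s}G/|G|$. Since $G/|G|$ is uniform on the circle, each $\omega_s$ is uniform and independent of $(|G|,B)$. Therefore the increments of $b$ after time $s$ are independent of
$$
\mathcal G_s=\sigma\big(|G|,\ \omega_s,\ b_r-b_s:\ r\le s\big).
$$
These $\sigma$-fields increase with $s$. In the filtration $(\mathcal G_{2\log t})$, the process $Z_t=t|G|\omega_{2\log t}$ is adapted and $W_t=\int_0^t\sqrt{r/2}\,db_{2\log r}$ is a real Wiener process. It\^o's formula gives
$$
dZ_t=i\sqrt{2/t}\,Z_t\,dW_t .
$$
The coefficient has modulus $|G|\sqrt{2t}$, so it is continuous on $[0,1]$ and has bounded moments. As $Z\cdot dZ=0$, (\ref{ident}) gives $\lambda=\frac12E|G|^4=4$.

The two quantities in (\ref{brackets}) equal $\int_0^12t|G|^2dt$ and $-\re\int_0^1\frac2tZ_t^2dt$. The substitution $t^2=e^{-r}$ gives the stated values. Finally,
$$
E\zeta=\int_0^\infty e^{-3r}dr=\frac13,\qquad E|\zeta|^2=2\iint_{0<r<s}e^{-r-s-2(s-r)}dr\,ds=\frac13 .\qedhere
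$$
\end{proof}

These two blocks have degenerate and unbounded coefficients. The next result shows that neither feature is essential.

\begin{Proposition}[regular blocks]\label{regular}
\begin{itemize}
\item[(a)] Every $\lambda\in\,]0,4[$ is the index of a regular block.
\item[(b)] For every $\ep>0$ there is a regular block $Z'$ with the following property. The pair $(Z'_1,\langle Z'\rangle_1)$ can be coupled with the circular block $Z$ so that $Z'_1=Z_1$ and $E|\langle Z'\rangle_1-\langle Z\rangle_1|^2\le\ep^2$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) Write $s=|z|$ and $e=z/s$. Consider matrix fields
\begin{equation}\label{field}
k(z)=k_1(s)\,ee^\top+k_2(s)\,e^\perp(e^\perp)^\top,\qquad k_2=k_1+sk_1'+s^2(1-k_1),
\end{equation}
which are smooth on $\R^2$, with $k_1$ and $k_2$ between two positive constants. If $\varphi$ is the density of $\mathcal N(0,I)$, then
\begin{equation}\label{div}
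\dv(k\varphi)=\Big(k_1'-sk_1+\frac{k_1-k_2}s\Big)\varphi\,e=-s\varphi\,e=\nabla\varphi .
\end{equation}
Fix $\delta\in\,]0,1[$. Let $Z'$ be a Wiener process up to time $\delta$, and afterwards let it solve $dZ'_t=k(Z'_t/\sqrt t)^{1/2}dW_t$. The coefficient is bounded and locally Lipschitz, so the solution exists and is unique in law. By (\ref{div}), the laws $\mathcal N(0,tI)$ solve its forward equation. Theorem \ref{super} then gives $Z'_t\sim\mathcal N(0,tI)$. Thus $Z'$ is a regular block, and its index is
$$
\lambda=\delta^2+(1-\delta^2)\mu,\qquad \mu=\tfrac12E\big[|G|^2k_2(|G|)\big]=4-\tfrac32E\big[|G|^2k_1(|G|)\big].
$$
The last equality comes from (\ref{field}) by an integration by parts. The admissible fields form a convex set, so it is enough to find fields with $\mu$ close to $4$ and with $\mu$ close to $0$. Let $\eta\in\,]0,1[$.

For the first, take $k_1$ smooth, equal to $\eta$ on $[0,1/\eta]$ and to $1$ on $[1+1/\eta,\infty[$, with $0\le k_1'\le2$. Then $k_2\ge\eta$ and $k_2$ is bounded. On the ball of radius $1/\eta$ we have $k=\eta I+(1-\eta)z^\perp(z^\perp)^\top$, so $k$ is smooth. Clearly $\mu\to4$ as $\eta\to0$.

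For the second, take $k_2\ge\eta$ smooth, constant near $0$, equal to $\eta$ on $[\eta,\infty[$, and such that $\int_0^\infty(k_2(r)-r^2)e^{-r^2/2}dr=0$. The relation in (\ref{field}) is solved by
$$
k_1(s)=s^{-1}e^{s^2/2}\int_0^s\big(k_2(r)-r^2\big)e^{-r^2/2}dr .
$$
The integrand is positive for $r<\sqrt\eta$ and negative for $r>\sqrt\eta$, so $k_1>0$. Moreover $k_1(s)\to1$ as $s\to\infty$. Near $0$, $k_1$ is a smooth function of $s^2$ with $k_1(0)=k_2(0)$. Hence the field is admissible, and $\mu\le\eta+C\eta^3$.

(b) Use the first field, with $\delta=\eta$. The process $e^{-r/2}Z'_{e^r}$, $\log\eta\le r\le0$, is a stationary diffusion. By (\ref{div}) its generator is
$$
\tfrac12\tr(k\nabla^2)-\tfrac12z\cdot\nabla=\frac1{2\varphi}\dv(\varphi k\nabla\,\cdot\,),
$$
so it is reversible. Its time reversal $U$ is therefore the same diffusion, started from $U_0=Z'_1$, and
$$
\langle Z'\rangle_1=\eta I+\int_0^{\log(1/\eta)}e^{-r}k(U_r)dr .
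$$
Up to its exit from the ball of radius $1/\eta$, we can realize $U$ as the solution of
$$
dU_r=-\tfrac12U_rdr+i\sqrt{1-\eta}\,U_rdB_r+\sqrt\eta\,dW'_r,\qquad U_0=G,
$$
where $W'$ is an independent planar Wiener process. As $\eta\to0$, the solution of this linear equation tends to $Ge^{iB_r}$, locally uniformly in probability. Also $U_r\sim\mathcal N(0,I)$, and $|k(z)|\le C(1+|z|^2)$ uniformly in $\eta$. Hence $\langle Z'\rangle_1$ tends in $L^2$ to $\int_0^\infty e^{-r}(iGe^{iB_r})^{\otimes2}dr$, which is the matrix $\langle Z\rangle_1$ of the circular block.
\end{proof}

\section{Main results}

We first assemble blocks into models. For positive definite $S$ write $\varrho(S)=\cos2\phi$ with $\phi\in\,]0,\pi/2[$, and put
$$
L(S)=\begin{pmatrix}\sqrt{S^{11}}\cos\phi&\sqrt{S^{11}}\sin\phi\\ \sqrt{S^{22}}\cos\phi&-\sqrt{S^{22}}\sin\phi\end{pmatrix}.
$$
Omitting the argument $S$, a direct computation gives
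\begin{equation}\label{alg}
LL^\top=S,\qquad gL\begin{pmatrix}1&0\\0&-1\end{pmatrix}L^\top=H,\qquad (Lz)^{(1)}(Lz)^{(2)}=\frac g2\big(\varrho|z|^2+\re z^2\big).
\end{equation}
Given independent copies $Z^{[1]},\dots,Z^{[n]}$ of a block, independent of $(\Sigma,J)$, define
\begin{equation}\label{glue}
M_t=M_{t_{j-1}}+\sqrt h\,L(\bar\Sigma_j)Z^{[j]}_{n(t-t_{j-1})},\quad t\in[t_{j-1},t_j],\qquad X^n=M+J .
\end{equation}
The filtration contains $\Sigma$ from the start, follows $J$, and follows the $j$-th block from time $t_{j-1}$ on. Assumptions A1--A3 hold with constants independent of $n$. Given $(\Sigma,J)$, the $m_j$ are independent with laws $\mathcal N(0,\bar\Sigma_j)$, as in the reference model. So $(X^n)$ is a twin of $\Sigma$, and it is regular if the block is. Even an observer who also sees the paths of $\Sigma$ and $J$ cannot tell it from the reference.

\begin{Theorem}[range of the standard error]\label{range}
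Let $\Sigma$ be a reference volatility and assume A4.
\begin{itemize}
\item[(a)] For every near twin of $\Sigma$,
$$
EV(0)\le\liminf_nE\En^2\le\limsup_nE\En^2\le EV(4).
$$
\item[(b)] For every $\lambda\in[0,4]$ there is a twin of $\Sigma$, regular if $0<\lambda<4$, such that
$$
E\En^2\to EV(\lambda),\qquad \frac{\En}{\sqrt{V(\lambda)}}\stackrel d\longrightarrow\mathcal N(0,1),\qquad \tilde v_{2,2}-\tilde w\stackrel P\longrightarrow V(1).
$$
\end{itemize}
\end{Theorem}

\begin{proof}
(a) By (\ref{mart}), $E\En^2=\frac1n\sum_jE\xi_j^2+o(1)$. Let $S_j\in\mathcal K$ be any function of $y_1,\dots,y_{j-1}$. Apply (\ref{sand}) on each sampling interval, and then (\ref{poly}) to each quartic monomial. The coefficients of $F_+(\cdot\,;S)$ are bounded on $\mathcal K$, so
\begin{equation}\label{obs}
\frac1n\sum_jEF_-(y_j)-o(1)\le E\En^2\le\frac1n\sum_jEF_+(y_j;S_j)+o(1).
\end{equation}
Both sums depend only on the law of the observations, and we compute them in the reference model. By (\ref{lln}) and (\ref{gauss}), the left one tends to $EV(0)$.

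For the right one, fix an integer $b$ and cut $]0,1]$ into the intervals $\mathcal I_l=\,](l-1)/b,l/b]$. For $t_j\in\mathcal I_1$ put $S_j=I$. For $t_j\in\mathcal I_l$ with $l\ge2$, let $S_j$ be the projection on the convex set $\mathcal K$ of $\frac bn\sum_{t_i\in\mathcal I_{l-1}}y_iy_i^\top$. Let $\psi(S',S)$ be the mean of $F_+(\cdot\,;S)$ under $\mathcal N(0,S')$. By (\ref{lln}), the right sum in (\ref{obs}) tends to
$$
E\int_0^1\psi(\Sigma_t,S^b_t)dt,
$$
where $S^b_t$ equals $I$ on $\mathcal I_1$ and, on $\mathcal I_l$, the average of $\Sigma$ over $\mathcal I_{l-1}$. As $b\to\infty$ we have $S^b_t\to\Sigma_{t-}$ for all $t>0$. The function $\psi$ is bounded and continuous on $\mathcal K^2$, and $\psi(S,S)=2g(S)^2$. The limit is therefore $EV(4)$.

(b) Use (\ref{glue}) with a block of index $\lambda$ from Proposition \ref{extreme} or \ref{regular}. Given $\Sigma$, the $\xi_j$ are independent and centred, with bounded fourth moments. The area of $LZ$ is $\det L$ times that of $Z$, so by (\ref{ident})
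$$
E[\xi_j^2\mid\Sigma]=\tfrac23g(\bar\Sigma_j)^2\big(1+2\varrho(\bar\Sigma_j)^2\big)+\tfrac\lambda3\det\bar\Sigma_j .
$$
The average of these variances is bounded and tends to $V(\lambda)$. The first two claims follow from (\ref{mart}) and from Lyapunov's theorem, applied given $\Sigma$. The third is (\ref{stats}), since the joint law of $\Sigma$ and the observations is that of the reference model.
\end{proof}

\begin{Remark}
For deterministic $\Sigma$, part (b) gives $\mathcal{NB}(h)\to\mathcal N(0,V(\lambda)/V(1))$. No other standard error can repair this, because every statistic has the same law under all twins. The situation is different for the integrated variance of one price. Applying Lemmas \ref{jumps} and \ref{area} to $(X^{(1)},X^{(1)})$, whose area vanishes, we see that the normalized mean square error tends to $2E\int_0^1(\Sigma^{11}_t)^2dt$ along \emph{every} twin.
\end{Remark}

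One could still hope that the larger variance is a defect of $\tilde v_{1,1}$. We show next that it is not. An estimator is any measurable function of the observations. It may use the knowledge of $\Sigma$ and of the law of $J$.

\begin{Theorem}[minimax constant]\label{minimax}
Let $\Sigma$ be a deterministic reference volatility. Let $E_\theta$ refer to the twin (\ref{glue}) of $\Sigma+\theta H$ built on the circular block. For all estimators $T_n$ and every non-decreasing $\ell:[0,\infty[\,\to[0,\infty[$,
\begin{equation}\label{lam}
\lim_{b\to\infty}\liminf_n\sup_{|\theta|\le b/\sqrt n}E_\theta\,\ell\big(\sqrt n|T_n-IC|\big)\ \ge\ E\,\ell\big(|\mathcal N(0,V(4))|\big).
\end{equation}
For $\ell(x)=x^2$ and any $\ep>0$, the same holds with right side $V(4)-\ep$ for a regular family of twins. These lower bounds need no restriction on the activity of $J$.

Conversely, under A3 and A4, $\limsup_nnE(\tilde v_{1,1}-IC)^2\le V(4)$ along every near twin.
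\end{Theorem}

\begin{proof}
The converse is Theorem \ref{range}(a). For (\ref{lam}), by monotone approximation from below we may take $\ell$ bounded and Lipschitz. We give the statistician the $m_j$ and the whole path of $J$. Since $J$ is independent of the rest and its law does not involve $\theta$, it acts only as a randomization.

Put $\Gamma=\int_0^1g_t^2dt$ and $\theta=u/\sqrt n$, with $u$ fixed. The $m_j$ are independent with laws $\mathcal N(0,S_j^\theta)$, where $S^\theta_j=\bar\Sigma_j+\theta\bar H_j$. By (\ref{alg}), the matrix $S^{-1}H(S)$ has eigenvalues $\pm g(S)$. A second order expansion of the Gaussian likelihood shows that these experiments are locally asymptotically normal in $u$, with information
$$
\lim_n\frac1{2n}\sum_j\tr\big[(\bar\Sigma_j^{-1}\bar H_j)^2\big]=\Gamma .
$$

Let $G_j,\zeta_j$ be the variables of the $j$-th circular block, so that $m_j=L(S^\theta_j)G_j$. By (\ref{alg}) and (\ref{brackets}),
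$$
\xi_j=\tfrac12g(S_j^\theta)\re\big(G_j^2(1+\zeta_j)\big).
$$
Hence $n^{-1/2}\sum_j\xi_j=\frac23Q_n(\theta)+R_n$, where
$$
Q_n(\theta)=\frac1{\sqrt n}\sum_jg(S_j^\theta)\re G_j^2,\qquad
R_n=\frac1{2\sqrt n}\sum_jg(S_j^\theta)\re\Big(G_j^2\big(\zeta_j-\tfrac13\big)\Big).
$$
We show that the first term is confounded with $u$, and that the second is asymptotically independent of the data.

Put $\Pi(S)=S^{-1}H(S)S^{-1}$. This is a smooth function of $S$, with $\tr(\Pi(S)S)=0$ and $\tr(\Pi(S)H(S))=2g(S)^2$. By (\ref{alg}), $Q_n(\theta)=n^{-1/2}\sum_jm_j^\top\Pi(S^\theta_j)m_j$. We compare it with the statistic $\hat Q_n=n^{-1/2}\sum_jm_j^\top\Pi(\bar\Sigma_j)m_j$. Under $E_\theta$, the difference $\hat Q_n-Q_n(\theta)$ has variance $O(\theta^2)$ and mean
$$
\frac un\sum_j\tr\big(\Pi(\bar\Sigma_j)\bar H_j\big)\longrightarrow2\Gamma u .
$$
Therefore
\begin{equation}\label{dec}
\sqrt n(T_n-IC)=T_n'-\tfrac43\Gamma u+R_n+o_P(1),
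\end{equation}
where $T'_n=\sqrt n\big(T_n-\frac1n\sum_jm^{(1)}_jm^{(2)}_j\big)+\frac23\hat Q_n$ is a statistic not involving $u$.

Given the data, the terms of $R_n$ are independent, centred and bounded by $C|G_j|^2/\sqrt n$. By rotation invariance of $G$,
$$
E\Big[\re\big(G^2(\zeta-\tfrac13)\big)\Big]^2=\tfrac12E|G|^4\,E|\zeta-\tfrac13|^2=\tfrac89 .
$$
So the conditional variance of $R_n$ tends in probability to $\frac29\Gamma$. By Lyapunov's theorem, the conditional law of $R_n$ tends in probability to $\mathcal N(0,\frac29\Gamma)$ for the bounded Lipschitz distance. With $\tilde\ell(x)=E\,\ell(|x+\mathcal N(0,\frac29\Gamma)|)$, formula (\ref{dec}) gives, for each $u$,
$$
E_\theta\,\ell\big(\sqrt n|T_n-IC|\big)=E_\theta\,\tilde\ell\big(T'_n-\tfrac43\Gamma u\big)+o(1).
$$
The function $\tilde\ell$ is even and non-decreasing on $[0,\infty[$. By Theorem \ref{hajek}, the left side of (\ref{lam}) is at least $E\,\tilde\ell(\mathcal N(0,\frac{16}9\Gamma))$. Since $\frac{16}9\Gamma+\frac29\Gamma=2\Gamma=V(4)$, this proves (\ref{lam}).

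Finally, replace the circular block by the regular block of Proposition \ref{regular}(b), and couple the two models interval by interval. Their observations coincide. The difference between their values of $\sqrt n\,IC$ is $n^{-1/2}$ times a sum of $n$ independent terms. These terms are centred, because both brackets have mean $I$, and their variances are at most $C\ep^2$, uniformly in $\theta$. The normalized root mean square errors of $T_n$ in the two models thus differ by at most $C\ep$. As $\ep$ is arbitrary, the claim on regular twins follows.
\end{proof}

A twin may also choose each block according to the error accumulated so far. The observations keep the same law, but the error need not be asymptotically Gaussian any more.

\begin{Theorem}[worst tail]\label{tail}
Let $\Sigma$ be a constant matrix, assume A4, and put $s_-=\sqrt{V(0)}$ and $s_+=\sqrt{V(4)}$. For $x\ge0$,
$$
\sup\ \limsup_nP(\En>x)=\frac{2s_+}{s_++s_-}\,\Phi\Big(-\frac x{s_+}\Big).
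$$
The supremum may be taken over all twins or over all near twins of $\Sigma$. The same formula holds for $-\En$.
\end{Theorem}

\begin{proof}
Let $s(z)=s_+$ for $z\le0$ and $s(z)=s_-$ for $z>0$. Following \cite{PZ}, let $f$ be the distribution function with density $\frac2{s_++s_-}\Phi'(z/s(z))$. The claimed value is $f(-x)$. We have $f''(z)=-zf'(z)/s(z)^2$. For $x'\in\R$ and $\eta>0$ put
$$
u(t,z)=f\Big(\frac{z-x'}{\sqrt{1+\eta-t}}\Big),\qquad t\in[0,1].
$$
Then $u_t+\frac12s(z-x')^2u_{zz}=0$, and $u_{zz}$ has the sign of $x'-z$. The functions $u_t$, $u_z$ and $u_{zz}$ are bounded and Lipschitz.

Consider a near twin, and set $\Xi_j=n^{-1/2}\sum_{i\le j}\xi_i$ and $d_j=u_{zz}(t_{j-1},\Xi_{j-1})$. Taylor's formula, the martingale property and (\ref{mart}) give
\begin{equation}\label{taylor}
Eu(1,\En)-u(0,0)=\frac1{2n}\sum_jE\Big[d_j\big(\xi_j^2-s(\Xi_{j-1}-x')^2\big)\Big]+o(1).
\end{equation}
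By (\ref{sand}) and the sign of $d_j$, the $j$-th expectation is at most
\begin{equation}\label{two}
E\big[d_j^+\big(F_+(m_j;\Sigma)-s_+^2\big)\big]-E\big[d_j^-\big(F_-(m_j)-s_-^2\big)\big].
\end{equation}

The average over $j$ of each term in (\ref{two}) tends to zero. To see this, note that $E(d_j-d_i)^2\le C|j-i|/n$. Freezing $d_j^\pm$ at the start of each of $b$ equal subintervals of $[0,1]$ therefore costs $O(b^{-1/2})$. On each subinterval, the averages of $F_+(m_j;\Sigma)-s_+^2$ and of $F_-(m_j)-s_-^2$ tend to zero in $L^2$. Indeed, by (\ref{poly}) we may replace $m_j$ with $y_j$, and then (\ref{lln}) and (\ref{gauss}) apply because the observations have the reference law. We let $n\to\infty$ and then $b\to\infty$.

Thus $\limsup_nEu(1,\En)\le u(0,0)$. For $x'<x$ this gives
$$
\limsup_nP(\En>x)\le\frac{f(-x'/\sqrt{1+\eta})}{f((x-x')/\sqrt\eta)} .
$$
Letting $\eta\to0$ and then $x'\uparrow x$ proves the upper bound.

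For the lower bound fix $x'>x$. In (\ref{glue}), use at step $j$ a fresh circular block if $\Xi_{j-1}\le x'$, and a fresh radial block otherwise. Given the previous blocks, $m_j\sim\mathcal N(0,\Sigma)$ in both cases, so this is a twin. Given the previous blocks, $\xi_j$ has variance $s(\Xi_{j-1}-x')^2$, so the sum in (\ref{taylor}) vanishes. Since $u(1,z)\le1_{\{z>x\}}+f((x-x')/\sqrt\eta)$, letting $\eta\to0$ gives $\liminf_nP(\En>x)\ge f(-x')$. It remains to let $x'\downarrow x$.

For $-\En$, replace $\xi_j$ by $-\xi_j$ throughout.
\end{proof}

\begin{Corollary}[confidence intervals]\label{ci}
Let $\Sigma$ be a constant matrix, assume A4, and let $\gamma\in\,]0,1[$.
\begin{itemize}
\item[(a)] Suppose that the intervals $T_n\pm\sqrt h\,l_n$ cover $IC$ with asymptotic probability at least $1-\gamma$ along every near twin. Suppose also that the statistics $l_n$ tend in probability to a constant $l$ in the reference model. Then $l\ge s_+\Phi^{-1}(1-\gamma/2)$.
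\item[(b)] Put $\hat s_-^2=\frac23\tilde v_{2,2}$ and $\hat s_+^2=(2\tilde v_{2,2}-4\tilde w)\vee\hat s_-^2$. Then the interval
$$
\tilde v_{1,1}\pm\sqrt h\;\hat s_+\,\Phi^{-1}\Big(1-\gamma\,\frac{\hat s_++\hat s_-}{4\hat s_+}\Big)
$$
covers $IC$ with asymptotic probability at least $1-\gamma$ along every near twin.
\end{itemize}
\end{Corollary}

\begin{proof}
(a) By contiguity, $l_n\to l$ in probability also when $\theta_n=O(n^{-1/2})$. Apply (\ref{lam}) with $\ell(x)=1_{\{x>l+\ep\}}$ and let $\ep\to0$.

(b) By (\ref{stats}), $\hat s_\pm\to s_\pm$ in probability along every near twin. The bound in Theorem \ref{tail} is continuous in $x$, so each of the two tails has asymptotic probability at most $\gamma/2$.
\end{proof}

\begin{Remark}
Let $\Sigma=I$, so that the observations have the law of two independent Wiener processes plus jumps. Then $s_-^2=2/3$ and $s_+^2=2$. Under the circular twin, the usual $95\%$ interval has limiting coverage $83.4\%$. The largest limiting probability of $\{\mathcal{NB}(h)>1.96\}$ is $10.5\%$. Corollary \ref{ci} places the shortest valid $95\%$ half-length between $2.77\sqrt h$ and $2.92\sqrt h$. We do not determine its exact value within this range.
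\end{Remark}

\section{Appendix}

\begin{Theorem}[superposition principle; \cite{Fig}, Theorem 2.6]\label{super}
Let $k(t,z)$ be a bounded measurable field of non-negative symmetric matrices on $[\delta,1]\times\R^2$. Let $(\mu_t)$ be a weakly continuous family of probability measures solving
$$
\partial_t\mu_t=\tfrac12\sum_{i,l}\partial_i\partial_l(k_{il}\mu_t)
$$
in the sense of distributions. Then the martingale problem for $\frac12\tr(k\nabla^2)$ has a solution whose marginal laws are the $\mu_t$.
\end{Theorem}

\begin{Theorem}[H\'ajek--Le Cam; \cite{VW}, Theorem 3.11.5]\label{hajek}
Suppose that, for each $u\in\R$,
$$
\log\frac{dP_{n,u}}{dP_{n,0}}=u\Delta_n-\tfrac12u^2\Gamma+o_P(1),\qquad \Delta_n\stackrel d\longrightarrow\mathcal N(0,\Gamma)
$$
under $P_{n,0}$, with $\Gamma>0$. Let $\tilde\ell\ge0$ be continuous, even and non-decreasing on $[0,\infty[$. Then, for all statistics $T'_n$ and all $\kappa\in\R$,
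$$
\sup_{\mathcal U}\ \liminf_n\ \max_{u\in\mathcal U}E_{n,u}\,\tilde\ell(T'_n-\kappa u)\ge E\,\tilde\ell\big(\mathcal N(0,\kappa^2/\Gamma)\big),
$$
where $\mathcal U$ runs over the finite subsets of $\R$.
\end{Theorem}

\end{document}
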